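# The price of standardizing and of ranking in non-sparse high-dimensional classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the means and variances of two $p$-variate populations must differ for misclassification rates to tend to zero. The answer depends on the invariance required of the classifier. We determine it, up to a constant factor, for unrestricted, scale-invariant and rank-based classifiers, with fixed or growing sample sizes. For independent variables with bounded kurtosis and fixed sample sizes, the sum of squared differences must be of larger order than $p^{1/2}$, $p^{3/4}$ and $p^{5/6}$, respectively. The loss from standardizing disappears when the sample size reaches an explicit multiple of $\log p$, or of $\log\log p$ for sub-Gaussian variables. The loss from ranking persists up to sample size $p^{1/5}$, even for sub-Gaussian variables. Each boundary is attained by an explicit classifier computable in nearly linear time.

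**Keywords:** Consistency boundary; Diagonal discriminant analysis; Invariance; Large $p$ small $n$; Minimax lower bound

## 1 Introduction

High-dimensional data are routinely standardized, or replaced by ranks, before they are classified. When the dimension $p$ is large and the samples are small, this step rests on $p$ unreliable estimates. In this paper we determine what it costs.

Let $\pi_1$ and $\pi_2$ be $p$-variate populations. Under $\pi_i$, the $j$-th variable has mean $\mu_{ij}$ and variance $\sigma_{i(j)}$. We observe independent vectors $\boldsymbol x_{ik}=(x_{i1k},\dots,x_{ipk})^T$, $k=1,\dots,n_i$, from each $\pi_i$, and a further independent vector $\boldsymbol x_0$ from one of the two. Write $n=n_1\le n_2$ and $N=n_1+n_2$. Let $e(i)$ be the probability of misclassifying $\boldsymbol x_0$ when it comes from $\pi_i$. A classifier is *consistent* if $e(1)$ and $e(2)$ tend to zero. With $\mu_{12j}=\mu_{1j}-\mu_{2j}$, we measure separation by

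$$
\Delta=\sum_{j=1}^p\theta_j,\qquad 
\theta_j=\begin{cases}\mu_{12j}^2 & (r=1),\\ \mu_{12j}^2+(\sigma_{1(j)}-\sigma_{2(j)})^2 & (r=2),\end{cases}
$$

where $r$ is the number of moments compared. No sparsity is assumed.

Diagonal discriminant rules, which standardize each variable, were studied by Dudoit et al. (2002), Bickel and Levina (2004) and Fan and Fan (2008). Huang et al. (2010) corrected their bias for Gaussian data. Chan and Hall (2009) and Aoshima and Yata (2014) studied distance-based rules, which do not standardize. For $r=1$, Hall and Pham (2010) showed that such a rule attains the minimax boundary $\Delta\asymp(p/n)^{1/2}$, and they remarked that standardization is troublesome in small samples. Ingster et al. (2009) found boundaries for sparse shifts. Among rank-based methods, we mention Mai and Zou (2013) and Ray Choudhury et al. (2023). The latter proved consistency for fixed sample sizes when an average marginal Cramér–von Mises distance stays away from zero.

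Our starting point is Aoshima and Yata (2015), hereafter AY. When the variances are bounded away from $0$ and $\infty$, $\Delta$ has the order of their $\Delta_{(III')}$ for $r=1$ and of their $\Delta_{\min(III)}$ for $r=2$. Take independent variables with bounded fourth moments and $n\le p$. By Corollary 2.1 of AY, the diagonal quadratic rule with *known* variances is consistent when $\Delta\gg(p/n)^{1/2}$, even for fixed $n$. With *estimated* variances, their Corollaries 4.3 and 4.4 assume sub-Gaussian tails and

$$
\Delta\gg p\,(n^{-1}\log p)^{1/2}\quad(r=2),\qquad \Delta\gg p\,n^{-1}\log p\quad(r=1).\tag{1.1}
$$

Both conditions force $\log p=o(n)$, and AY advise against these rules for smaller samples.

We determine how much of this gap can be closed by any rule that does not depend on the units of measurement. We do the same for rank-based rules, which avoid estimating variances altogether. To our knowledge, neither boundary was known. Table 1 gives the simplest cases.

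**Table 1.** Independent variables and $n_1\asymp n_2$. The first three rows give the critical order of $\Delta$ for fixed $n$. The last two give the order of $n$ from which the invariance costs only a constant factor.

| | Bounded kurtosis, $r=1$ | Bounded kurtosis, $r=2$ | Sub-Gaussian |
|---|---|---|---|
| Unrestricted | $p^{1/2}$ | $p^{1/2}$ | $p^{1/2}$ |
| Scale-invariant | $p^{5/8}$ | $p^{3/4}$ | $p^{1/2}\log^r p$ |
| Rank-based | $p^{3/4}$ | $p^{5/6}$ | $p^{2/3}\log^r p$ |
| $n$ for standardizing | $\log p$ | $\log p$ | $\log\log p$ |
| $n$ for ranking | $p^{1/3}$ | above every $p^{1-\epsilon}$ | $p^{1/5}$ |

An informal example explains the middle column. With bounded kurtosis, a variable can change its variance by $\eta^{1/2}$ by taking a value of size $\eta^{-1/4}$ with probability $\eta$. If every variable does so, then $\Delta\asymp p\eta$. Such a value is useful only when it occurs both in $\boldsymbol x_0$ and in the training data, which happens for about $p\eta^2$ variables. Once units are discarded, the same pattern is produced with constant probability by an irrelevant variable that usually stays near one point. The number of such patterns fluctuates by $p^{1/2}$, so $\eta\gg p^{-1/4}$ is needed. In ranks, it takes three observations in the rare region to leave a trace, so $\eta\gg p^{-1/6}$ is needed.

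Section 2 defines the boundaries and gives the unrestricted benchmark. Sections 3 and 4 treat scale-invariant and rank-based classifiers, and Section 5 concludes. All proofs are in the appendices.

## 2 Consistency boundaries

### 2.1 Preliminary

Let $\psi$ be one of the following functions on $[0,\infty)$:

**(M)** $\psi(u)=u^{q/2}$ with $q\ge4$; **(G)** $\psi(u)=e^{\tau u}-1-\tau u$ with $\tau>0$.

Fix $B\ge2$ and $\kappa>\psi(1)$. Let $\lambda$ be a positive integer, which may depend on $p$. We assume the following for all $i$ and $j$.

**(A-i)** $B^{-1}\le\sigma_{i(j)}\le B$ and $|\mu_{12j}|\le B$.

**(A-ii)** The standardized variable $y=(x_{ij1}-\mu_{ij})/\sigma_{i(j)}^{1/2}$ satisfies $E\psi(y^2)\le\kappa$.

**(A-iii)** $\operatorname{Var}\{\sum_jf_j(x_{ij1})\}\le\lambda\sum_j\operatorname{Var}f_j(x_{ij1})$ for all square-integrable $f_1,\dots,f_p$.

Case (M) with $q=4$ is bounded kurtosis, and (G) is the tail condition used by AY for (1.1). Assumption (A-iii) holds with $\lambda=1$ for independent variables. For Gaussian vectors, a Hermite expansion shows that it holds when $\lambda$ bounds the largest eigenvalue of the correlation matrix. We call $d=\lfloor p/\lambda\rfloor$ the effective dimension and work under

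**($\star$)** $d\to\infty$ and $4\le n\le d$.

The sample sizes may be fixed. The letters $c$ and $C$ denote positive constants that depend only on the fixed parameters and may change from line to line.

Define $M(v)>0$ by $\psi\{M(v)^2\}=1/v$, and put

$$\zeta(v)=vM(v)^r .$$

This is the order of the largest contribution that an event of probability $v$ can make to an $r$-th moment. Under (M), $\zeta(v)=v^{1-\rho}$ with $\rho=r/q\le1/2$. Under (G), $\zeta(v)\asymp v\log^{r/2}(1/v)$ for $v\le1/2$. In both cases $M(v)$ is decreasing and $v^{1/4}M(v)$ is nondecreasing. Hence

$$
\min(b,b^{1/2})\le\zeta(bv)/\zeta(v)\le\max(b,b^{1/2})\qquad(b>0).\tag{2.1}
$$

A classifier is a function of the data that gives the probability of choosing $\pi_1$. It is *scale-invariant* if it is unchanged when each variable is multiplied by its own positive constant in all $N+1$ observations. It is *rank-based* if it depends only on the ordering of the $N+1$ observations within each variable.

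Let $\mathcal P(\delta)$ be the set of pairs $(\pi_1,\pi_2)$ that satisfy (A-i) to (A-iii) and $\Delta\ge p\delta^2$. We call $\delta_*$ the *boundary* of a family of classifiers if both of the following hold.

**(U)** For large $p$, one classifier in the family has $e(1),e(2)\le C(\delta_*/\delta)^2$ on $\mathcal P(\delta)$ for all $\delta>0$.

**(L)** The infimum over the family of $\sup_{\mathcal P(\delta)}\{e(1)+e(2)\}/2$ has positive limit inferior if $\delta=O(\delta_*)$, and tends to $1/2$ if $\delta=o(\delta_*)$.

Thus uniform consistency on $\mathcal P(\delta)$ is possible if and only if $\delta/\delta_*\to\infty$.

The next two propositions reduce (U) and (L) to statements about one variable. When $j$ is fixed, we write $X_0=x_{0j}$, $X_k=x_{1jk}$ and $Y_k=x_{2jk}$.

**Proposition 2.1.** *Let $T_j$ depend only on the $j$-th variable of the data and on auxiliary randomness that is independent across $j$. Suppose that $E(T_j)=(-1)^{i+1}s_j$ when $\boldsymbol x_0\in\pi_i$, where $s_j\ge0$. Suppose also that, under (A-i) to (A-iii),*

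$$
s_j\ge c(\theta_j-\delta_*^2/2),\qquad \operatorname{Var}(T_j)\le Cd\delta_*^2(s_j+\delta_*^2).\tag{2.2}
$$

*Then the rule that chooses $\pi_1$ when $\sum_jT_j>0$, and $\pi_2$ otherwise, satisfies (U).*

Now consider a prior on pairs of univariate laws. Draw a pair, then the two training samples, and then $X_0$ from the $i$-th law. Let $f_i$ be the resulting density of the $N+1$ values, and put $\chi^2=\int(f_1-f_2)^2/f_2$.

**Proposition 2.2.** *Suppose that for each fixed $b>0$ and all large $p$ there is a prior on pairs satisfying (A-i) and (A-ii) such that*

$$
P\{\theta\ge c\min(b,b^2)\delta_*^2\}\ge1/2,\qquad d\chi^2\le C(b^4+b^6),\tag{2.3}
$$

*with $c$ and $C$ free of $b$. Then (L) holds for the family of all classifiers.*

*For the scale-invariant family, (A-i) and the bound on $\theta$ need only hold after both laws are rescaled by a common factor, which may depend on the pair. For the rank-based family, $f_i$ may be replaced by the law of the ordering.*

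### 2.2 Unrestricted classifiers

All our classifiers use the rule of Proposition 2.1 with $T_j=U^TV$, where

$$
U=\phi(X_0)-\frac{\phi(X_{m+1})+\phi(Y_{m+1})}{2},\qquad V=\frac1{n-m-1}\sum_{k=m+2}^nG_k\{\phi(X_k)-\phi(Y_k)\}.\tag{2.4}
$$

Here $\phi$ is a vector of features built from the first $m$ pairs $(X_k,Y_k)$, and the $G_k$ are weights. With $G_k=1$, this is a split-sample version of the bias-corrected distance rule of Chan and Hall (2009) and Aoshima and Yata (2014), applied to $\phi$.

**Theorem 2.1.** *Under ($\star$), the boundary of the family of all classifiers is*

$$\delta_A=(dn)^{-1/4}.$$

*It is attained by (2.4) with $m=1$, $G_k=1$ and $\phi(x)=(x-X_1,\dots,(x-X_1)^r)^T$.*

This is the rate of Hall and Pham (2010). We include it so that all three families are compared on the same set $\mathcal P(\delta)$.

## 3 Scale-invariant classifiers

The rules DLDA-bc, DQDA-bc and FS-DQDA of AY are scale-invariant. So is any method that begins by dividing each variable by a sample standard deviation.

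### 3.1 Preliminary

For $1/2\le\alpha<1$, let

$$
\Psi(\alpha)=\alpha\,\psi\Big(\frac{1-\alpha}{\alpha}\Big)+(1-\alpha)\,\psi\Big(\frac{\alpha}{1-\alpha}\Big).
$$

This is $E\psi(y^2)$ for a standardized two-point law with masses $\alpha$ and $1-\alpha$.

**Proposition 3.1.** *We have $\Psi'>0$ on $(1/2,1)$, and $\Psi(a)=\kappa$ has a unique root $a\in(1/2,1)$. If $Ey=0$, $Ey^2=1$ and $E\psi(y^2)\le\kappa$, then $P(y\in I)\le(1/a-t^2)^{-1}$ for every interval $I$ of length $t\le1$.*

Thus $a$ is the largest atom allowed by (A-ii). For kurtosis at most $\kappa$,

$$a=\tfrac12\Big\{1+\sqrt{(\kappa-1)/(\kappa+3)}\Big\}.$$

### 3.2 The boundary

Take $m=1$. Put $T_j=0$ if $X_1=Y_1$. Otherwise let $z(x)=(x-X_1)/(Y_1-X_1)$, and let $[z]$ be $z$ clipped to $[-K,K]$, where

$$K=C_1M(a^{N/4}\delta_A)$$

and $C_1$ is a sufficiently large constant. With $g(x)=\exp\{-z(x)^2/N\}$, define

$$
\phi=([z],\dots,[z]^r)^T,\qquad G_k=\prod_{3\le l\le n_1,\ l\ne k}g(X_l)\prod_{3\le l\le n_2,\ l\ne k}g(Y_l).\tag{3.1}
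$$

The first pair proposes a unit of measurement. The weight $G_k$ uses the other observations to suppress the variable if that unit is too small.

**Theorem 3.1.** *Under ($\star$), the boundary of the scale-invariant classifiers is*

$$\delta_S=\max\{\delta_A,\ \zeta(a^{N/4}\delta_A)\}.$$

*It is attained by (2.4) with (3.1).*

**Corollary 3.1.** *We have $\delta_S=O(\delta_A)$ if and only if*

$$
N\log(1/a)\ge\begin{cases}\dfrac{r}{q-r}\log(dn)-O(1)&\text{under (M)},\\[2mm] 2r\log\log d-O(1)&\text{under (G)}.\end{cases}
$$

Let $\lambda$ be bounded. Under (G), the conditions (1.1) can be weakened to $\Delta\gg(p/n)^{1/2}$, and no further, once $N$ reaches the stated multiple of $\log\log p$. For fixed sample sizes, no scale-equivariant variance estimator or bias correction recovers the known-variance result of AY.

Under bounded kurtosis with $r=2$, the loss is polynomial. If $N\log(1/a)=\{t+o(1)\}\log p$ with $0\le t\le1$, the critical value of $\Delta$ is $p^{(3-t)/4+o(1)}$.

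**Remark 1.** The proof of (L) bounds $\chi^2$ for the raw data. Hence $\delta_S$ is also the boundary for *all* classifiers when each variable is recorded in an unknown unit.

## 4 Rank-based classifiers

### 4.1 Preliminary

Break ties at random. Let $m=2^\ell$ be the largest power of two not exceeding $n/2$. For $k\le m$, let $Z_k$ be $X_k$ or $Y_k$, chosen by a fair coin. For each level $l=1,\dots,\ell$, the points $Z_1,\dots,Z_{2^l}$ cut the line into $2^l+1$ cells. The *position* of a cell is its number counted from the nearer end, so the two outer cells have position 1. For $1\le k\le m$, put

$$
\omega(k)=k^{-1/2}\Big\{\frac1{\log(2k)}+\frac1{\log(2m/k)}\Big\},\qquad w_{lk}=l^{-2}k^{-3/4}+\mathbf 1(l=\ell)\,\omega(k).
$$

Take $G_k=1$. For each level $l$ and each cell of that level, with position $k$, let $\phi(x)$ have the component

$$
(2^lw_{lk})^{1/2}\,\mathbf 1(x\in\text{cell}).\tag{4.1}
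$$

The coarse levels compare the distribution functions. The finest level compares neighbours in the ordering, in the spirit of the runs statistic of Wald and Wolfowitz (1940).

### 4.2 The boundary

**Theorem 4.1.** *Assume ($\star$), $n_2=O(n)$, and $n\le d^{1-\epsilon}$ for a fixed $\epsilon>0$. Then the boundary of the rank-based classifiers is*

$$\delta_R=\max\big\{\delta_A,\ (dn^4)^{-1/6},\ \zeta\big((dn^5)^{-1/6}\big)\big\}.$$

*It is attained by (2.4) with (4.1), a classifier that does not depend on $r,\psi,\kappa,B$ or $\lambda$.*

The second term comes from mass moved across a gap at an unknown central quantile. The third comes from mass moved far into a tail.

**Corollary 4.1.** *Under the conditions of Theorem 4.1, $\delta_R=O(\delta_A)$ if and only if $d^{\gamma}=O(n)$, where*

$$
\gamma=\max\Big\{\frac15,\ \frac{q+2r}{7q-10r}\Big\}\ \text{ under (M)},\qquad \gamma=\frac15\ \text{ under (G)}.
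$$

For $q=4$ and $r=2$ we get $\gamma=1$, so ranking is costly throughout the range of the theorem. By contrast, ranks lose no efficiency against the $t$-test in the classical location problem (Chernoff and Savage, 1958).

## 5 Concluding remarks

The condition $\log p=o(n)$ is not needed for consistent classification with standardized variables: four observations per class suffice if $\Delta$ is large enough. However, the distinction that AY draw between standardized and unstandardized rules in small samples is intrinsic. Under moment conditions, it disappears at a sample size of exact order $\log p$. Ranks need a polynomial sample size. The classifiers of Sections 3 and 4 take $O(pN)$ and $O(pn\log n)$ operations.

These are worst-case results. The least favourable variables concentrate near a few points, and we do not claim the same losses for Gaussian populations. Assumption (A-iii) differs from the factor model of AY, so our upper bounds improve (1.1) where both models apply and $\lambda$ is bounded, for example for independent variables. We have not tried to optimize constants or to use differences between correlations.

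## Appendix A

This appendix proves the theorems. The propositions and corollaries are proved in Appendix B.

We drop the index $j$ and write $\mu_i,\sigma_i$ for the marginal means and variances. The symbols $E_i$ and $P_i$ refer to a fresh observation from the $i$-th marginal law, with $\phi$ held fixed. Put $\beta=E_1\phi-E_2\phi$. Given $\phi$, the vectors $U$ and $V$ are independent, and $U$ has mean $(-1)^{i+1}\beta/2$ when $\boldsymbol x_0\in\pi_i$.

Two of the lower bounds use the following laws with a rare value. Fix $b>0$, let $v\to0$, and put

$$
\epsilon_0=\{\kappa-\psi(1)\}/3,\qquad\eta=\epsilon_0bv,\qquad L=M(bv)/2.\tag{A.1}
$$

Then $L\to\infty$ and $\eta L^2=O(v^{1/2})$. Consider any law on $\{-1,1,L\}$ whose masses are within $2\eta$ of $(1/2,1/2,0)$. It has mean $o(1)$ and variance $1+o(1)$, and

$$E\psi(y^2)\le\psi(1)+2\eta\psi(4L^2)+o(1)=\psi(1)+2\epsilon_0+o(1).$$

So for large $p$, any two such laws satisfy (A-i) and (A-ii) strictly. If their masses at $L$ differ by $\eta'\ge\eta$, their means differ by $\eta'L\{1+o(1)\}$ and their variances by $\eta'L^2\{1+o(1)\}$. By (2.1),

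$$
\theta\ge(\eta L^r)^2/2\ge c\min(b,b^2)\,\zeta(v)^2.\tag{A.2}
$$

### Proof of Theorem 2.1

*Upper bound.* Let $Z=1+(X_1-\mu_1)^2$. The vector $\beta$ consists of the first $r$ entries of

$$
\big(\mu_1-\mu_2,\ \ \sigma_1-\sigma_2+(\mu_1-\mu_2)(\mu_1+\mu_2-2X_1)\big).\tag{A.3}
$$

Hence $c\theta/Z\le\|\beta\|^2\le CZ\theta$, and $s=E\|\beta\|^2/2\ge c\theta$. Given $X_1$, the covariance matrices of $\phi$ have trace at most $CZ$. Since $\theta\le C$, it follows that

$$ET^2\le CE(Z^2)(\theta+1/n)\le C(s+1/n).$$

This gives (2.2), because $1/n=d\delta_A^4$ and $d\delta_A^2\ge1$.

*Lower bound.* Let $\eta=b\delta_A$ and let $\xi$ be a random sign. Take the laws on $\{-1,1\}$ with means $\xi\eta$ and $0$. They satisfy (A-i) and (A-ii) for large $p$, and $\theta\ge\eta^2$. Let $h_\pm$ be the mass function of the first training sample given $\xi=\pm1$. By the Cauchy–Schwarz inequality,

$$
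\chi^2=\eta^2\sum\frac{(h_+-h_-)^2}{2(h_++h_-)}\le\eta^2\Big\{1-\Big(\sum\sqrt{h_+h_-}\Big)^2\Big\}=\eta^2\{1-(1-\eta^2)^n\}\le\frac{b^4}{d}.
$$

Proposition 2.2 applies. ∎

### Proof of Theorem 3.1

Put $v=a^{N/4}\delta_A$.

*Lower bound.* Property (L) can be checked along subsequences, and Theorem 2.1 gives it when $\delta_S=O(\delta_A)$. So we may assume that $\zeta(v)/\delta_A=a^{N/4}M(v)^r\to\infty$. With $\eta$ and $L$ as in (A.1), we then have $L/N\to\infty$ and $N\eta^2\to0$.

Let $F_t$ put mass $t$ at $L$ and mass $(1-t)/2$ at each of $\pm1$. Let $\alpha=a-(a-1/2)/N$, so that $\alpha^N\ge ca^N$. Define $w\in(0,1)$ by $w=(1-w)(1-2\eta)^{n_1}$. The prior chooses the pair $(F_{t_1},F_{t_2})$ with

$$
(t_1,t_2)=\begin{cases}(1-\alpha,\,1-\alpha)&\text{with probability }1/2,\\(0,\,\eta)&\text{with probability }w/2,\\(2\eta,\,\eta)&\text{with probability }(1-w)/2.\end{cases}
$$

The last two pairs satisfy (A-i), (A-ii) and (A.2). For the first pair, $x/L$ is within $1/L$ of a two-point variable with masses $\alpha$ and $1-\alpha$. Proposition 3.1 therefore gives

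$$E\psi(y^2)=\Psi(\alpha)+O(1/L)\le\kappa-c/N+O(1/L)<\kappa$$

for large $p$. This pair satisfies (A-i) after rescaling to unit variance.

Observations different from $L$ are independent fair signs under both hypotheses. So it suffices to record which observations equal $L$. For a pattern with $k_i$ such observations in the $i$-th training sample,

$$
f_1-f_2=\pm E\Big\{(t_1-t_2)\prod_{i=1}^2t_i^{k_i}(1-t_i)^{n_i-k_i}\Big\}.
$$

By the choice of $w$, this vanishes when $k_1=0$. Otherwise its absolute value is at most $(2\eta)^{1+k_1+k_2}$. The first pair alone gives $f_2\ge\alpha^N(1-\alpha)^{1+k_1+k_2}/2$. With $u=4\eta^2/(1-\alpha)$, summing over patterns yields

$$
\chi^2\le4\alpha^{-N}u\{(1+u)^{n_1}-1\}(1+u)^{n_2}\le Ca^{-N}n\eta^4\le Cb^4/d.
$$

Proposition 2.2 now gives (L).

*Upper bound: the mean.* The classifier is scale-invariant because $z$ is. Condition on $(X_1,Y_1)$ with $X_1\ne Y_1$, and put

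$$t^2=\max_iE_iz^2,\qquad\gamma_i=E_ig,\qquad G=\gamma_1^{n_1-3}\gamma_2^{n_2-3}.$$

The conditional mean of $V$ is $G\beta$. Thus $s=E(G\|\beta\|^2)/2$, where the integrand is taken as zero when $X_1=Y_1$.

By the Paley–Zygmund and Chebyshev inequalities, there is a constant $C_0$ such that the event

$$\mathcal E=\{|X_1-\mu_1|\le C_0,\ |Y_1-\mu_2|\le C_0,\ |X_1-Y_1|\ge1/C_0\}$$

has probability at least $c$. On $\mathcal E$ we have $t\le C$, so $G\ge e^{-t^2}\ge c$ by Jensen's inequality.

Let $\beta_0$ be $\beta$ computed without clipping. By (A.3), $\|\beta_0\|^2\ge c\theta$ on $\mathcal E$. On $\mathcal E$ we also have $|z|\le C_2(1+|y|)$ for a constant $C_2$. So $|z|>K$ implies $|y|>K'=K/(2C_2)$ for large $p$. Since $\psi(u)/u^2$ is nondecreasing, for $C_1\ge2C_2$ we get

$$
\|\beta-\beta_0\|\le C\max_iE_i(|y|^r;\,|y|>K')\le CK'^{\,r}/\psi(K'^2)\le CC_1^{-2}\zeta(v),
$$

with $C$ free of $C_1$. Now use $\|\beta\|^2\ge\|\beta_0\|^2/2-\|\beta-\beta_0\|^2$ and fix $C_1$ large. This gives $s\ge c(\theta-\delta_S^2/2)$.

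*Upper bound: the variance.* Put $A=\max_iE_i\|\phi\|^2$ and

$$
\bar G=\prod_i\gamma_i^{n_i-4},\qquad G'=\prod_i(E_ig^2)^{n_i-4}\le\bar G,
$$

$$
\beta_g=E[\{\phi(X_3)-\phi(Y_3)\}g(X_3)g(Y_3)\mid X_1,Y_1].
$$

Expanding $\|V\|^2$ into diagonal and off-diagonal terms gives

$$
E(T^2\mid X_1,Y_1)\le CA\,(A\bar G/n+G'\|\beta_g\|^2).\tag{A.4}
$$

By (A-i) and the bounded kurtosis, $E_iz^2\ge ct^2$ and $E_iz^4\le Ct^4$ for both $i$. Consequently,

$$
A\le C(1+t^4),\qquad P_i(ct^2\le z^2\le Ct^2)\ge c.\tag{A.5}
$$

We bound (A.4) in three cases.

(a) Suppose $t^2\le N$. Then $\gamma_i\ge e^{-1}$, and (A.5) gives $E_i\{g(1-g)\}\ge ct^2/N$. So both $\gamma_i$ and $E_ig^2/\gamma_i$ are at most $1-ct^2/N$. Hence $\bar G\le Ce^{-ct^2}$ and $G'\le CGe^{-ct^2}$. The Cauchy–Schwarz inequality gives $\|\beta_g-\beta\|^2\le8At^2/N$. Therefore (A.4) is at most $C(G\|\beta\|^2+1/n)$.

(b) Suppose $N<t^2\le N^4$. By (A.5), $\gamma_i\le1-c$ and $A\le CN^8$. Since $\|\beta_g\|^2\le4A$, (A.4) is at most $CN^{16}e^{-cN}\le C/n$.

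(c) Suppose $t>N^2$. We claim that $\gamma_i\le a+C/N$. This is trivial for bounded $N$, so let $N$ be large. We have $\gamma_i\le P_i(|z|\le N)+e^{-N}$. In the standardized units of the $i$-th law, $\{|z|\le N\}$ is an interval with some centre $y_0$ and half-length at most $C(1+|y_0|)/N$.

If $|y_0|\le2$, the claim follows from Proposition 3.1. Otherwise the interval lies in $\{|y|\ge3/2\}$, which has probability at most $4/9<a$. This proves the claim, and so $\bar G\le Ca^N$.

Clipping gives $A\le2K^{2r}$. Also $\|\phi\|g\le CN$, so $\|\beta_g\|\le CN$. Hence (A.4) is at most

$$
Ca^N(K^{4r}/n+K^{2r}N^2)\le Ca^N(K^{4r}/n+nN^4)\le C(1+a^NK^{4r})/n.
$$

Finally, $a^NK^{4r}=C_1^{4r}\{\zeta(v)/\delta_A\}^4$. The three cases together give $ET^2\le C(s+d\delta_S^4)$. Since $d\delta_S^2\ge1$, (2.2) holds and Proposition 2.1 applies. ∎

### Proof of Theorem 4.1

Put $v=(dn^5)^{-1/6}$.

*Lower bound.* As before, we may assume that $\delta_R/\delta_A\to\infty$, and that $\delta_R$ is always the second or always the third term in its definition.

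Let $J\subset[0,1]$ be a possibly random interval of length $2\eta$, where $N\eta\to0$. Let $f$ equal $1$ on the left half of $J$, $-1$ on its right half, and $0$ elsewhere. Let $\xi$ be an independent random sign. We give a latent variable $u$ the densities $1+\xi f$ and $1-\xi f$ in the two classes. The observation will be $Q(u)$ for a strictly increasing $Q$, so the observations have the same ordering as the latent variables.

For uniform variables, the ordering is independent of the order statistics. So when $\boldsymbol x_0\in\pi_i$, the density of the ordering relative to the uniform law is

$$
R_i=E\prod_{k=1}^{N+1}\{1+\xi\varepsilon_kf(u_{(k)})\}.
$$

Here $\varepsilon_k=\pm1$ is the class label of the observation of rank $k$. The expectation is over $\xi$, $J$ and uniform order statistics $u_{(k)}$.

Let $\mathcal K=\{k:u_{(k)}\in J\}$ and $\nu=\#\mathcal K$, so that $\nu$ is binomial $(N+1,2\eta)$. Condition on $(J,\mathcal K)$. If $\nu\le2$, the product has mean one. Indeed, terms linear in $\xi$ vanish. For $\nu=2$, the remaining term is a multiple of $f(u)f(u')$, which is symmetric in two uniform points of $J$ and so has mean zero. Thus $R_2\ge P(\nu\le2)\ge1/2$ for large $p$.

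The product always lies in $[0,2^\nu]$. It depends on $i$ only if the rank $k_0$ of $X_0$ belongs to $\mathcal K$. Hence $|R_1-R_2|\le h(k_0)$, where $h(k)=E(2^\nu;\ \nu\ge3,\ k\in\mathcal K)$. It follows that

$$
\chi^2\le\frac2{N+1}\sum_kh(k)^2,\qquad\sum_kh(k)=E(\nu2^\nu;\,\nu\ge3)\le C(N\eta)^3.\tag{A.6}
$$

In each case below we specify a nondecreasing step function $Q$ for which (A-i) and (A-ii) hold with a margin uniform in $J$. Adding a sufficiently small multiple of $u$ makes $Q$ strictly increasing. This preserves (A-i), (A-ii) and the order of $\theta$.

(a) Suppose $\delta_R=\zeta(v)$. Take $\eta$ and $L$ from (A.1), so that $N\eta=O\{(n/d)^{1/6}\}\to0$. Let $J=[1-2\eta,1]$. Let $Q$ equal $-1$, $1$ and $L$ on $[0,1/2)$, $[1/2,1-\eta)$ and $[1-\eta,1]$, respectively. The two masses at $L$ are $0$ and $2\eta$, so (A.2) holds. By (A.6), $\chi^2\le CN^5\eta^6\le Cb^6/d$.

(b) Suppose $\delta_R=(dn^4)^{-1/6}$, and take $\eta=b\delta_R$. Here $\delta_R/\delta_A\to\infty$ means that $n^5/d\to0$, so $N\eta\to0$. Let $J$ have left endpoint $(1-2\eta)t$, where $t$ is uniform on $\{|t-1/2|\le(a-1/2)/2\}$. Let $Q$ equal $-1$ to the left of the midpoint of $J$ and $1$ to the right. The resulting two-point laws satisfy (A-i) and, by Proposition 3.1, (A-ii). Their means differ by $4\eta$.

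Given $\nu$ and $t$, the number of points to the left of $J$ is binomial $(N+1-\nu,t)$. Integrating over $t$ with the beta integral, each value of this number has probability at most $C/(N+2-\nu)$. So $P(k\in\mathcal K\mid\nu)\le C\nu/N$, which gives $h(k)\le C(N\eta)^3/N$. By (A.6), $\chi^2\le CN^4\eta^6\le Cb^6/d$.

In both cases Proposition 2.2 gives (L).

*Upper bound: notation.* Let $H$ be the average of the two marginal distribution functions, and let $Q$ be its quantile function. Replace each observation $x$ by

$$u=H(x-)+\xi'\{H(x)-H(x-)\},$$

where $\xi'$ is the uniform variable that breaks its ties. This preserves the ordering, and $x=Q(u)$ almost surely. The two classes now have densities $1\pm f$ on $[0,1]$ for some $|f|\le1$, and the $Z_k$ are uniform. The function $D(u)=\int_0^uf$ is 1-Lipschitz and vanishes at $0$ and $1$. We have $s=E\|\beta\|^2/2$.

Directly from their definition, the weights satisfy

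$$
\sum_l\Big(\sum_kw_{lk}^2\Big)^{1/2}\le C,\qquad \omega(k')\ge c\,\omega(k)\ \text{ and }\ w_{lk'}\ge c\,w_{lk}\quad\text{for }k'\le2k.\tag{A.7}
$$

*Upper bound: the variance.* Let $\Gamma=\int_0^1\phi\phi^Tdu$, and let $\Lambda$ be its Frobenius norm. Given the $Z_k$, the second-moment matrices of $U$ and $V$ are bounded by $C\Gamma$ and $\beta\beta^T+C\Gamma/n$ in the semidefinite order. Also $\|\beta\|^2\le C\Lambda$. Thus

$$ET^2\le CE(\Lambda\|\beta\|^2+\Lambda^2/n).$$

The quantity $\Lambda$ is the $L^2$ norm of the kernel $\phi(u)^T\phi(u')$. The triangle inequality over levels gives

$$
\Lambda\le\sum_l\Big\{\sum_{\text{cells of level }l}w_{lk}^2\,(2^l|\text{cell}|)^2\Big\}^{1/2}.
$$

A cell length has the beta $(1,2^l)$ distribution, so $E(2^l|\text{cell}|)^h\le h!$ for integers $h\ge2$. Minkowski's inequality and (A.7) give $(E\Lambda^h)^{1/h}\le Ch$. Hence $\Lambda$ has an exponential tail, and $E(\Lambda^2;\Lambda>C\log n)\le C/n$. Splitting at this level, we obtain

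$$
ET^2\le C(s\log n+1/n).\tag{A.8}
$$

*Upper bound: the mean controls the oscillations of $D$.* For a dyadic interval $I$, let $D_I$ and $o_I^2$ be the mean and variance of $D$ under the uniform law on $I$. Suppose $|I|=2^{-l}$ with $1\le l\le\ell$, and that $I$ is the $k$-th such interval from the nearer end.

With probability at least $c$, exactly two of $Z_1,\dots,Z_{2^l}$ fall in $I$. Given this, the number of points between $I$ and that end has mean at most $k-1$. So with conditional probability at least $1/2$, the cell between the two points has position at most $2k$. Given both events, the two points are independent and uniform on $I$.

The component of $\beta$ for this cell is $2(2^lw_{lk'})^{1/2}$ times the increment of $D$ across it, where $k'$ is its position. By (A.7),

$$
o_I^2\le Cs\,2^{-l}/w_{lk}.\tag{A.9}
$$

Let $e_I=\sup_I|D-D_I|$. Since $D$ is 1-Lipschitz, $e_I\le|I|$, and $|D-D_I|\ge e_I/2$ on a subinterval of length $e_I/2$. Thus $e_I^3\le8|I|o_I^2$.

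Write $s=x\delta_A^2$ and note that $\delta_A^2/n^2=v^3$. At the finest level, (A.9) now gives

$$
e_I\le Cx^{1/3}v\,\omega(k)^{-1/3}\qquad(|I|=2^{-\ell}).\tag{A.10}
$$

Let $\bar u=\min(u,1-u)$, and suppose $\bar u\le2^{-h}$ with $1\le h\le\ell$. We use the classical dyadic chaining argument. Start from the outer dyadic interval of length $2^{-h}$ that contains $u$. Descend through nested dyadic intervals to level $\ell$, once towards $u$ and once towards the endpoint, where $D=0$.

At level $l$, these intervals have position at most $2^{l-h}$. The mean of $D$ on either half of $I$ differs from $D_I$ by at most $o_I$. By (A.9), the differences along each chain sum to at most

$$Cs^{1/2}\sum_{l\ge h}l\,2^{-l/2}\,2^{3(l-h)/8}\le Cs^{1/2}h2^{-h/2}.$$

Adding (A.10) for the last step and using (A.7), we get

$$
|D(u)|\le Cx^{1/2}\delta_A\,h2^{-h/2}+Cx^{1/3}v\,2^{(\ell-h)/6}\min(h,\ell-h+1)^{1/3}.\tag{A.11}
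$$

For $\bar u\le2^{-\ell}$, (A.10) also gives $|D(u)|\le\min(\bar u,v')$, where $v'=\min(1/2,Cx^{1/3}v)$.

*Upper bound: from $D$ to the moments.* Translate the variable so that $\mu_1=-\mu_2$. By (A-i), (A-ii) and Markov's inequality, $|Q(u)|\le CM(\bar u)$. Integration by parts gives

$$\mu_1-\mu_2=-2\int D\,dQ,\qquad\sigma_1-\sigma_2=-2\int D\,d(Q^2).$$

The boundary terms vanish because $\bar uM(\bar u)^2\to0$. Since $Q$ is monotone, each of $Q,\dots,Q^r$ has total variation at most $CM(t)^r$ on $\{\bar u\ge t\}$.

If $s=0$, then $D=0$ and $\theta=0$, so assume $s>0$. By (2.1), the region $\bar u\le2^{-\ell}$ contributes to each of the first $r$ integrals at most

$$
Cv'M(v')^r+C\sum_{h\ge0}\zeta(2^{-h}v')\le C\zeta(v')\le C(x^{1/3}+x^{1/6})\zeta(v).
$$

For the remaining region, use $M(2^{-h})^r\le C2^{\rho h}$. Here $\rho=r/q$ under (M), and we take $\rho=1/10$ under (G). Applying (A.11) on each set $2^{-h-1}<\bar u\le2^{-h}$, this region contributes at most $C(x^{1/2}\delta_A\Sigma_1+x^{1/3}v\Sigma_2)$, where

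$$
\Sigma_1=\sum_{h=1}^\ell h\,2^{-(1/2-\rho)h},\qquad\Sigma_2=\sum_{h=1}^\ell2^{\rho h+(\ell-h)/6}\min(h,\ell-h+1)^{1/3}.
$$

We first show that $\delta_A\Sigma_1\le C\delta_R$. If $\rho<1/2$, then $\Sigma_1\le C$. If $\rho=1/2$, then $\Sigma_1\le C\log^2n$, while $\zeta(v)=\delta_A(d/n)^{1/6}$ and $d/n\ge d^\epsilon$.

We next show that $v\Sigma_2\le C\delta_R$. If $\rho<1/6$, then $v\Sigma_2\le Cvn^{1/6}=C(dn^4)^{-1/6}$. Otherwise we are in case (M), and we put $t=2\rho/(1+2\rho)\ge\rho$. For $\rho>1/6$ we have $\Sigma_2\le Cn^\rho$. For $\rho=1/6$ we have $\Sigma_2\le Cn^{1/6}\log^2n$ and $t=1/4$. In both cases $\Sigma_2\le Cn^t$. Since $\delta_A=nv^{3/2}$,

$$vn^t=\delta_A^{\,t}\,\zeta(v)^{1-t}\le\delta_R.$$

Combining these bounds,

$$\theta\le C(x+x^{1/3})\delta_R^2\le C'x\delta_R^2+\delta_R^2/2.$$

Now multiply every $T_j$ by $W=(\delta_R/\delta_A)^2$, which does not change the classifier. Since $Ws=x\delta_R^2$, the first part of (2.2) holds. The second follows from (A.8), because $W^2/n=d\delta_R^4$ and $W\log n\le CW(d/n)^{1/2}=Cd\delta_R^2$. Proposition 2.1 completes the proof. ∎

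## Appendix B

**Proof of Proposition 2.1.** We first show that

$$
\operatorname{Var}\Big(\sum_jT_j\Big)\le\lambda\sum_j\operatorname{Var}(T_j).\tag{B.1}
$$

The observations and the auxiliary randomness form finitely many independent vectors, each satisfying (A-iii). We use induction on their number. Condition on the first vector $\boldsymbol x$, and write

$$\operatorname{Var}\Big(\sum_jT_j\Big)=E\operatorname{Var}\Big(\sum_jT_j\,\Big|\,\boldsymbol x\Big)+\operatorname{Var}\Big\{\sum_jE(T_j\mid\boldsymbol x)\Big\}.$$

The induction hypothesis applies to the first term. Assumption (A-iii) applies to the second, since $E(T_j\mid\boldsymbol x)$ depends only on the $j$-th coordinate of $\boldsymbol x$. Adding the two bounds gives (B.1).

We may assume $\delta\ge\delta_*$. Then $S=\sum_js_j\ge cp\delta^2/2$. By (2.2) and $\lambda d\le p$, the right side of (B.1) is at most $Cp\delta_*^2S$. Chebyshev's inequality gives $e(i)\le Cp\delta_*^2/S\le C(\delta_*/\delta)^2$. ∎

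**Proof of Proposition 2.2.** We use the standard method of two mixtures. Draw $d$ pairs independently from the prior. Use them as the laws of $d$ independent variables, and repeat each variable $\lambda$ times. Fill any remaining coordinates with independent fair signs. Then (A-iii) holds by the Cauchy–Schwarz inequality.

With prior probability tending to one, at least $d/3$ of the pairs satisfy the bound on $\theta$ in (2.3). The populations then lie in $\mathcal P(\delta)$ with $\delta^2=c\min(b,b^2)\delta_*^2/6$.

The $\chi^2$-divergence between the two mixture laws of all the data is $(1+\chi^2)^d-1\le e^{t}-1$, where $t=C(b^4+b^6)$. Two laws with $\chi^2$-divergence $\chi_0^2$ have total variation distance at most $\chi_0$ and at most $1-\{2(1+\chi_0^2)\}^{-1}$ (Tsybakov, 2009, Section 2.4). Hence every classifier satisfies

$$
\sup_{\mathcal P(\delta)}\{e(1)+e(2)\}\ge\max\{e^{-t}/2,\ 1-(e^t-1)^{1/2}\}-o(1).
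$$

The sets $\mathcal P(\delta)$ decrease in $\delta$, and random guessing has average error $1/2$. So taking $b$ large gives the first part of (L), and letting $b\to0$ gives the second.

A scale-invariant classifier has the same errors before and after the rescaling, and a rank-based classifier sees only the orderings. This proves the two variants. ∎

**Proof of Proposition 3.1.** Let $u=\alpha/(1-\alpha)>1$. Convexity gives $\psi(u)-\psi(1/u)\le(u-1/u)\psi'(u)$. Therefore

$$
\begin{aligned}\Psi'(\alpha)&=\psi(1/u)-\psi(u)+(1+u)\psi'(u)-(1+1/u)\psi'(1/u)\\&\ge(1+1/u)\{\psi'(u)-\psi'(1/u)\}>0.\end{aligned}
$$

Since $\Psi(1/2)=\psi(1)<\kappa$ and $\Psi(\alpha)\to\infty$ as $\alpha\to1$, the root $a$ exists and is unique.

Suppose that $\alpha=P(y\in I)>(1/a-t^2)^{-1}$. Then $\alpha>a$, and $\alpha<1$ because $y$ has unit variance. Let $u_1=E(y^2\mid y\in I)$ and $u_2=E(y^2\mid y\notin I)$, so that $\alpha u_1+(1-\alpha)u_2=1$.

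From $Ey=0$ and $Ey^2=1$ we get $\{E(y\mid y\in I)\}^2\le1/\alpha-1$. Hence

$$u_1\le\frac1\alpha-1+t^2<\frac{1-a}a,\qquad u_2=1+\frac{\alpha(1-u_1)}{1-\alpha}>\frac a{1-a}.$$

Let $\psi_0$ be the affine function that agrees with $\psi$ at $(1-a)/a$ and $a/(1-a)$. By strict convexity, $\psi>\psi_0$ at $u_1$ and at $u_2$. Jensen's inequality now gives

$$E\psi(y^2)\ge\alpha\psi(u_1)+(1-\alpha)\psi(u_2)>\psi_0(1)=\Psi(a)=\kappa,$$

a contradiction. ∎

**Proofs of Corollaries 3.1 and 4.1.** The fourth power of $\zeta(a^{N/4}\delta_A)/\delta_A$ equals $a^{N(1-\rho)}(dn)^\rho$ under (M). Under (G), it has the order of $a^N(N+\log d)^{2r}$, and $a^NN^{2r}$ is bounded. This proves Corollary 3.1.

Next, $(dn^4)^{-1/6}=O(\delta_A)$ if and only if $d=O(n^5)$. Also, $(dn^5)^{-(1-\rho)/6}=O(\delta_A)$ if and only if $d^{1+2\rho}=O(n^{7-10\rho})$. This proves Corollary 4.1 under (M). Under (G), $\zeta(v)\le Cv^{9/10}$ for small $v$, and for $\rho=1/10$ the second condition coincides with the first. ∎

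## References

Aoshima, M. and Yata, K. (2014). A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. *Ann. Inst. Statist. Math.*, **66**, 983–1010.

Aoshima, M. and Yata, K. (2015). High-dimensional quadratic classifiers in non-sparse settings. arXiv:1503.04549.

Bickel, P.J. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli*, **10**, 989–1010.

Chan, Y.-B. and Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. *Biometrika*, **96**, 469–478.

Chernoff, H. and Savage, I.R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.*, **29**, 972–994.

Dudoit, S., Fridlyand, J. and Speed, T.P. (2002). Comparison of discrimination methods for the classification of tumors using gene expression data. *J. Amer. Statist. Assoc.*, **97**, 77–87.

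Fan, J. and Fan, Y. (2008). High-dimensional classification using features annealed independence rules. *Ann. Statist.*, **36**, 2605–2637.

Hall, P. and Pham, T. (2010). Optimal properties of centroid-based classifiers for very high-dimensional data. *Ann. Statist.*, **38**, 1071–1093.

Huang, S., Tong, T. and Zhao, H. (2010). Bias-corrected diagonal discriminant rules for high-dimensional classification. *Biometrics*, **66**, 1096–1106.

Ingster, Yu.I., Pouet, C. and Tsybakov, A.B. (2009). Sparse classification boundaries. arXiv:0903.4807.

Mai, Q. and Zou, H. (2013). Semiparametric sparse discriminant analysis. arXiv:1304.4983.

Ray Choudhury, J., Saha, A., Roy, S. and Dutta, S. (2023). Robust classification of high-dimensional data using data-adaptive energy distance. *ECML PKDD 2023*. arXiv:2306.13985.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

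Wald, A. and Wolfowitz, J. (1940). On a test whether two samples are from the same population. *Ann. Math. Statist.*, **11**, 147–162.
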